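\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
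\allowdisplaybreaks

\begin{document}

\title[]{The complexity of Wiener chaos expansions for stochastic partial differential equations with nonlinear multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how many terms of the Wiener chaos expansion are needed to solve a nonlinear stochastic partial differential equation. For stochastic heat equations with Mat\'ern noise, bounded analytic coefficients, and non-degenerate diffusion coefficient, we prove a dichotomy: polynomially many terms suffice if and only if the noise is additive. Otherwise, the best $N$-term error is $\exp(-(\log\log N)^{\Theta(1)})$, on every time horizon and even for the best orthonormal basis of the noise. For uniformly elliptic stochastic differential equations with analytic coefficients whose noise preserves no smooth measure, we find the exact order $\exp(-\Theta((\log\log N)^2))$. The lower bounds apply to neural networks of any size in the chaos expansion, and also to shallow networks that take the noise as input.
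\end{abstract}

\maketitle

\section{Introduction}

Fix a time horizon $T>0$. We study Wiener chaos approximations of the stochastic heat equation
\begin{equation}\tag{SHE}\label{SHE}
du_t=(\Delta u_t+f(u_t))\,dt+\sigma(u_t)\,dW_t,\qquad t\in[0,T],
\end{equation}
on the torus $\T^m$, where $W$ is a $Q$-Brownian motion in $H:=L^2(\T^m)$ and $f,\sigma:\R\to\R$ act pointwise. We also treat its finite-dimensional counterpart in $\R^m$,
\begin{equation}\tag{SDE}\label{SDE}
dX_t=f(X_t)\,dt+\sum_{i=1}^d\sigma_i(X_t)\,dW^{(i)}_t,\qquad t\in[0,T].
\end{equation}
All coefficients are smooth and bounded together with their derivatives. The precise setting is given in Section~\ref{SecSetting}.

By the theorem of Cameron and Martin \cite{CM}, the solution has an expansion $u_T=\sum_\alpha x_\alpha\xi_\alpha$ into Wick polynomials $\xi_\alpha$ with deterministic coefficients $x_\alpha$, called propagators. Truncating this series is an established numerical method in filtering and fluid mechanics (see \cite{LMR,HLRZ}). Neufeld and Schmocker \cite{NS} replace each propagator by a deterministic or random neural network. They prove universal approximation for Lipschitz coefficients and, for affine coefficients, factorial decay of the error in the chaos order. Related architectures appear in \cite{EM,Shi,KLS}. Since each retained term costs one propagator, the efficiency of the method depends on the number of terms needed for accuracy $\varepsilon$. One would like this number to be polynomial in $1/\varepsilon$, at least for a well-chosen basis and a sparse index set.

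Earlier work points in both directions. Algebraic rates of sparse polynomial approximation hold for lognormal diffusion \cite{BCDM}, and sparse grids attain such rates for a stochastic Landau--Lifshitz--Gilbert equation \cite{ADFST}. A factorial bound in the chaos order is stated in \cite{HPS} for nonlinear scalar equations with one noise, and the effective dimension of Euler schemes stays bounded at fixed accuracy \cite{OW}. Moreover, \cite{KLS} derives $N$-term rates from a compressibility hypothesis, which is shown there to be typical in a probabilistic sense. On the other hand, slow convergence has long been observed in turbulent or intermittent systems and over long times (see \cite{OB,BM,OzB}). Algebraic rates are also impossible uniformly over all Lipschitz or $C^k$ operators \cite{AGM,Lan}, but such worst-case bounds do not apply to a given equation.

In this paper, we settle the question for \eqref{SHE} with $\inf\sigma>0$. Let $\cE_N(u_T)$ be the smallest root mean square error attainable with $N$ Wick polynomials, where the basis of the noise, the index set, and the propagators are all optimized. For analytic coefficients and $Q=(1-\Delta)^{-\gamma/2}$, we prove that
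\begin{equation*}
\begin{aligned}
\cE_N(u_T)&\le CN^{-c} &&\text{if $\sigma$ is constant,}\\
e^{-C(\log\log N)^{\gamma+2}}\le\cE_N(u_T)&\le e^{-c(\log\log N)^2} &&\text{if $\sigma$ is not constant.}
\end{aligned}
\end{equation*}
The lower bound holds for every non-constant $\sigma$, every drift, every smooth initial value, and every $T>0$. In dimensions $m\le4$, it covers all $\gamma$ for which $Q$ has finite trace. Hence the number of terms grows faster than any quasi-polynomial in $1/\varepsilon$, although the Euler scheme converges at an algebraic rate. For elliptic \eqref{SDE} whose noise preserves no smooth measure, the exponents in the two bounds are both equal to $2$. To our knowledge, no superpolynomial lower bound was known for these equations, even in a fixed basis.

The proof of the lower bounds has three parts. First, a Wick polynomial either depends on few Gaussian variables or has exponentially small $L^1$-norm. It therefore suffices to find a bounded random variable that correlates with the solution but is nearly orthogonal to all functions of few Wiener integrals. Second, within a short time window the equation computes a quadratic form in many Gaussian variables and stores it as a tiny displacement $\rho$ of the state. Third, with probability $\exp(-(\log\frac1\rho)^{O(1)})$, the multiplicative noise amplifies this displacement to almost macroscopic size. On that event the solution behaves like a step function of the quadratic form.

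Several ingredients have predecessors. That oscillating functions of a quadratic form are nearly orthogonal to ridge functions underlies the depth separation results \cite{ES,Dan,BGO}. The L\'evy area is a classical obstruction to strong approximation \cite{CC}. Feedback control of low modes combined with Girsanov's theorem is a standard tool in the ergodic theory of SPDEs (see \cite{GMR}). Finally, our treatment of additive noise adapts the weighted summability and holomorphy methods of \cite{BCDM,BCM,ADFST}.

\subsection{Outline}
Section~\ref{SecSetting} introduces the equations and the approximation errors. Section~\ref{SecLower} states the lower bounds. Section~\ref{SecUpper} gives the approximation rates and the consequences for neural networks. All proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}
The torus $\T^m:=(\R/2\pi\mathbb{Z})^m$ carries the uniform probability measure, and $\int\varphi$ is the integral over $\T^m$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H$, $\|\cdot\|_\infty$ for the supremum norm, $C^a$ for the H\"older spaces, and $S_t:=e^{t\Delta}$. The space $C_b^\infty$ consists of smooth functions that are bounded along with each derivative. We call $\varphi\in C_b^\infty$ \emph{analytic} if its derivatives of order $j$ are bounded by $C^{j+1}j!$ for all $j$. The constants $c,C>0$ may change from line to line. They may depend on the equation and on $T$, but not on the asymptotic parameters such as $N$, $n$, $K$, $\rho$.

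\section{Stochastic equations and their chaos expansions}\label{SecSetting}

\subsection{The equations}
We work with the augmented filtration $(\cF_t)_{t\in[0,T]}$ of the driving noise.

\begin{assumption}\label{AssSHE}
In \eqref{SHE}, suppose that
\begin{enumerate}
\item $Q=(1-\Delta)^{-\gamma/2}$ with $\gamma>\max(m,2m-4)$,
\item $f,\sigma\in C_b^\infty(\R)$ and $\sigma_0:=\inf\sigma>0$, and
\item $u_0\in C^\infty(\T^m)$ is deterministic.
\end{enumerate}
\end{assumption}

For $m\le4$, condition (i) says exactly that $Q$ has finite trace. Let $e_0:=1$ and, for $l$ in one half of $\mathbb{Z}^m\setminus\{0\}$, let $e_l(x):=\sqrt2\cos(l\cdot x)$ and $e_{-l}(x):=\sqrt2\sin(l\cdot x)$. Then
\[
W=\sum_l\sqrt{\lambda_l}\,W^{(l)}e_l,\qquad \lambda_l:=(1+|l|^2)^{-\gamma/2},
\]
with independent Brownian motions $W^{(l)}$, and $\sum_l\lambda_le_l^2$ equals the constant $q:=\sum_l\lambda_l$. Equation \eqref{SHE} belongs to the Lipschitz framework of \cite[Section~2]{NS} and has a unique mild solution \cite[Theorem~7.2]{DZ}.

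\begin{assumption}\label{AssSDE}
In \eqref{SDE}, suppose that $X_0$ is deterministic, that $f,\sigma_1,\dots,\sigma_d\in C_b^\infty(\R^m;\R^m)$, and that the matrix $\sigma:=(\sigma_1,\dots,\sigma_d)$ satisfies $\sigma\sigma^\top\ge cI$.
\end{assumption}

We will use a pathwise form of \eqref{SHE}. Define the Lamperti transform $\Lambda(u):=\int_0^u\sigma(s)^{-1}ds$ and
\[
g:=\sigma'\circ\Lambda^{-1},\qquad b:=\Big(\frac f\sigma-\frac q2\sigma'\Big)\circ\Lambda^{-1},\qquad \cM(v):=g(v)|\nabla v|^2+b(v).
\]
Let $Z_t:=\int_0^tS_{t-s}\,dW_s$. By Assumption~\ref{AssSHE}(i), we can fix a non-integer $a$ and a number $\epsilon_0$ with
\begin{equation}\label{EqA}
a>\max\Big(0,\frac m2-2\Big),\qquad 0<\epsilon_0\le\min\Big(\frac a2,\frac14\Big),\qquad a+2\epsilon_0<\frac{\gamma-m}2 .
\end{equation}
By Kolmogorov's criterion, $Z\in C^{\epsilon_0}([0,T];C^{1+a})$ almost surely.

\begin{lemma}\label{LemPath}
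Let Assumption~\ref{AssSHE} hold.
\begin{enumerate}
\item For every path $Z\in C^{\epsilon_0}([0,T];C^{1+a})$ with $Z_0=0$, the equation
\begin{equation}\label{EqV}
(\partial_t-\Delta)(v-Z)=\cM(v),\qquad v_0=\Lambda(u_0),
\end{equation}
has a unique solution $v\in C([0,T];C^{1+a})$ for which $v-Z$ is classical. Moreover, $u=\Lambda^{-1}(v)$.
\item Let $\bar v\in C([s,t];C^1)$ satisfy $(\partial_t-\Delta)(\bar v-Z)=\cM(\bar v)-R$ classically, with $\bar v_s=v_s$ and $|\nabla\bar v|\le K$. Then $\|v_t-\bar v_t\|_\infty\le e^{C(1+K^2)}\int_s^t\|R_r\|_\infty\,dr$.
\item Two solutions driven by the same noise that are pointwise (strictly) ordered at some time remain so.
\end{enumerate}
\end{lemma}

\subsection{Best $N$-term approximation}
Let $\fH:=L^2([0,T];H)$ and $\sW(h):=\sum_l\int_0^T\langle h_t,e_l\rangle\,dW^{(l)}_t$ for $h\in\fH$. For \eqref{SDE}, we replace $H$ by $\R^d$. Let $H_k$ be the Hermite polynomials, normalized in $L^2$ of the standard Gaussian measure. Each orthonormal basis $(h_j)$ of $\fH$ gives an orthonormal basis of $L^2(\Omega,\cF_T,\P)$ consisting of the Wick polynomials $\xi_\alpha:=\prod_jH_{\alpha_j}(\sW(h_j))$. Here, $\alpha$ runs through the finitely supported multi-indices.

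\begin{definition}
Let $F$ be a square-integrable $\cF_T$-measurable random variable in a Hilbert space. Its \emph{best $N$-term error} is
\[
\cE_N(F):=\inf_{(h_j)}\ \inf_{|\mathcal I|\le N}\ \inf_{(x_\alpha)}\ \E\Big[\Big\|F-\sum_{\alpha\in\mathcal I}x_\alpha\xi_\alpha\Big\|^2\Big]^{1/2}.
\]
Its \emph{shallow error} is $\cS_N(F):=\inf\E\|F-\sum_iF_i\|$. This infimum runs over all finite families with $\sum_i\E\|F_i\|\le N$ in which each $F_i$ is a measurable function of at most $\log N$ Wiener integrals.
\end{definition}

The basis in $\cE_N$ may depend on $N$ and need not be a product of a temporal and a spatial basis. The Wiener integrals in $\cS_N$ may depend on $i$. In particular, $\cS_N$ bounds from below the error of a network $\sum_iy_i\varphi(\sW(h_i)-b_i)$ with trainable directions $h_i$, activation $|\varphi|\le1$, and $\sum_i\|y_i\|\le N$.

\section{Lower bounds}\label{SecLower}

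Our main result shows that already the spatial mean of the solution is hard to approximate. Its proof is given in Section~\ref{SecProofSHE}.

\begin{theorem}[Stochastic heat equation]\label{ThmSHE}
Let Assumption~\ref{AssSHE} hold and let $\sigma$ be non-constant. Then there is $C>0$ such that, for $F=\int u_T$ (and hence for $F=u_T$) and all large $N$,
\[
\min\big(\cE_N(F),\cS_N(F)\big)\ge\exp\big(-C(\log\log N)^{\gamma+2}\big).
\]
\end{theorem}

For \eqref{SDE}, we say that the noise \emph{preserves a smooth measure} if there is a smooth function $p:\R^m\to(0,\infty)$ with $\dv(p\sigma_i)=0$ for all $i=1,\dots,d$. For $d\ge2$, this is an overdetermined system. The next result is proved in Section~\ref{SecProofSDE}.

\begin{theorem}[Stochastic differential equations]\label{ThmSDE}
Let Assumption~\ref{AssSDE} hold and suppose that the noise preserves no smooth measure. Then there is $C>0$ such that, for all large $N$,
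\[
\min\big(\cE_N(X_T),\cS_N(X_T)\big)\ge\exp\big(-C(\log\log N)^2\big).
\]
\end{theorem}

\begin{example}
Theorem~\ref{ThmSHE} applies to $du_t=\Delta u_t\,dt+(1+\epsilon\sin u_t)\,dW_t$ for every $\epsilon\in(0,1)$. For $m=1$, Theorem~\ref{ThmSDE} applies unless all $\sigma_i$ are constant multiples of one function. Thus it covers every scalar equation satisfying Assumption~\ref{AssSDE} with non-commutative noise, e.g.~$dX_t=dW^{(1)}_t+\sin(X_t)\,dW^{(2)}_t$.
\end{example}

\section{Approximation rates}\label{SecUpper}

We now complement the lower bounds. Let $\Pi_{\le K}$ be the orthogonal projection onto the Wiener chaoses of order at most $K$. The proofs are given in Sections~\ref{SecProofUpper}--\ref{SecProofCor}.

\begin{theorem}[Multiplicative noise]\label{ThmUpper}
Let $F=u_T$ under Assumption~\ref{AssSHE}, or $F=X_T$ under Assumption~\ref{AssSDE}, and let the coefficients be analytic. Then there is $c>0$ such that, for all large $K$ and $N$,
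\[
\E\big[\|F-\Pi_{\le K}F\|^2\big]^{1/2}\le e^{-c(\log K)^2}\qquad\text{and}\qquad\cE_N(F)\le e^{-c(\log\log N)^2}.
\]
The second bound is attained by a total-degree truncation in the Haar--Fourier basis.
\end{theorem}

\begin{theorem}[Additive noise]\label{ThmAdd}
Let Assumption~\ref{AssSHE} hold with analytic $f$ and constant $\sigma$. Then there are $c,C>0$ such that $\cE_N(u_T)\le CN^{-c}$ for all $N$.
\end{theorem}

\subsection{Neural networks in the chaos expansion}
The approximations in \cite{NS} have the form $\sum_{\alpha\in\mathcal I}\Phi_\alpha\xi_\alpha$, where the $\Phi_\alpha$ are neural networks whose parameters are deterministic, or random and independent of $W$. Let $N(\varepsilon)$ be the least number $|\mathcal I|$ of networks for which such a sum has root mean square error at most $\varepsilon$ at time $T$. We allow any basis, any index set, and networks of any size. For \eqref{SDE}, the $\Phi_\alpha$ are simply vectors.

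\begin{corollary}[Dichotomy]\label{CorMain}
Let the coefficients be analytic.
\begin{enumerate}
\item Under Assumption~\ref{AssSHE}, $N(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$ if and only if $\sigma$ is constant. If $\sigma$ is not constant, then for all small $\varepsilon$,
\[
\exp\exp\Big(c\big(\log\tfrac1\varepsilon\big)^{1/(\gamma+2)}\Big)\le N(\varepsilon)\le\exp\exp\Big(C\big(\log\tfrac1\varepsilon\big)^{1/2}\Big).
\]
\item In the setting of Theorem~\ref{ThmSDE}, we have $\log\log N(\varepsilon)\asymp(\log\frac1\varepsilon)^{1/2}$ as $\varepsilon\to0$.
\item In the settings of Theorems~\ref{ThmSHE} and~\ref{ThmSDE}, we have $\E[\|F-\Pi_{\le K}F\|^2]^{1/2}\ge e^{-C(\log K)^\nu}$ for all large $K$, with $(F,\nu)=(u_T,\gamma+2)$ and $(F,\nu)=(X_T,2)$, respectively.
\end{enumerate}
\end{corollary}

\subsection{Conclusion}
The factorial decay in the chaos order known for affine equations does not extend to these nonlinear equations. For \eqref{SDE}, sparse index sets and optimized bases improve on the total-degree truncation at most in the constant of the exponent. For \eqref{SHE}, we do not determine the exact exponent between $2$ and $\gamma+2$, and we do not treat space-time white noise. All statements concern the strong error as $\varepsilon\to0$. They do not exclude good performance at moderate accuracy.

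\section{Proofs}\label{SecProofs}

\subsection{Proof of Lemma~\ref{LemPath}}
Put $z:=v-Z$. Then \eqref{EqV} is a semilinear heat equation for $z$. Its nonlinearity is H\"older continuous in $(t,x)$, smooth in $(z,\nabla z)$, and bounded by $C(1+|\nabla z|^2)$. It therefore has a global classical solution \cite[Theorem~V.8.1]{LSU}. Bootstrapping in Duhamel's formula gives $v\in C([0,T];C^{1+a})$.

For $\bar v$ as in (ii), the difference $w:=v-\bar v$ solves
\[
\partial_tw=\Delta w+g(v)\nabla(v+\bar v)\cdot\nabla w+Vw+R,\qquad |V|\le\|g'\|_\infty K^2+\|b'\|_\infty .
\]
The maximum principle gives (ii) and, with $R=0$, also (iii) and uniqueness. In particular, $v$ is periodic and adapted. Finally, we apply It\^o's formula to $\Lambda^{-1}$ of a spatial mollification of $v$ and pass to the limit in the weak formulation, using $v\in C([0,T];C^1)$. Since $\Delta\Lambda^{-1}(v)=\sigma(\Lambda^{-1}(v))(\Delta v+g(v)|\nabla v|^2)$, the process $\Lambda^{-1}(v)$ is a weak solution of \eqref{SHE}, and hence the mild solution. \qed

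\medskip
The same mollification justifies It\^o's formula for the spatial integrals used below.

\subsection{A criterion for lower bounds}
In this subsection, $F$ takes values in a Euclidean space.

\begin{lemma}\label{LemTest}
There is a universal constant $\kappa_0\in[e^{-1},1)$ with the following property. Let $s\in\mathbb{N}$ and let $G$ be a random vector such that
\begin{equation}\label{EqBlind}
|G|\le1\quad\text{and}\quad\big|\E[G\mid\sW(h_1),\dots,\sW(h_s)]\big|\le e^{-s}\quad\text{for all }h_1,\dots,h_s\in\fH .
\end{equation}
Then $\min(\cE_N(F),\cS_N(F))\ge\E[F\cdot G]-N\kappa_0^s(1+\|F\|_{L^2})$ whenever $\log N\le s$.
\end{lemma}

\begin{proof}
Let $\xi$ be standard normal. We first show that $\sup_{k\ge1}\E|H_k(\xi)|<1$. The three-term recurrence gives $\E[\xi^2H_k(\xi)^2]=2k+1$ and $\E[\xi^4H_k(\xi)^2]=6k^2+6k+3$. By the Paley--Zygmund inequality under the measure $H_k(\xi)^2\,d\P$,
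\[
\E\big[H_k(\xi)^2\one_{\{\xi^2\ge k\}}\big]\ge\frac{(k+1)^2}{6k^2+6k+3}\ge\frac16 .
\]
By Cauchy--Schwarz, $\E|H_k(\xi)|\le\sqrt{5/6}+\P[\xi^2\ge k]^{1/2}$, which handles large $k$. For each single $k\ge1$, we have $\E|H_k(\xi)|<1$ because $|H_k|$ is not constant. Let $\kappa_0$ be the maximum of $e^{-1}$ and this supremum.

Now fix any basis. If $\alpha$ has at most $s$ non-zero entries, then $|\E[G\xi_\alpha]|\le e^{-s}$ by \eqref{EqBlind}. Otherwise, independence gives $|\E[G\xi_\alpha]|\le\E|\xi_\alpha|\le\kappa_0^s$. The optimal coefficients $x_\alpha=\E[F\xi_\alpha]$ satisfy $|x_\alpha|\le\|F\|_{L^2}$. Testing $F-\sum_{\alpha\in\mathcal I}x_\alpha\xi_\alpha$ against $G$ thus gives the bound for $\cE_N$. The bound for $\cS_N$ follows in the same way from $|\E[F_i\cdot G]|\le e^{-s}\E|F_i|$.
\end{proof}

\begin{definition}
An \emph{$n$-slice at time $t_1$} consists of a $\sigma$-algebra $\cG_0\subseteq\cF_{t_1}$ and an $\cF_{t_1}$-measurable standard Gaussian vector $\zeta=(\zeta^1,\zeta^2)\in\R^n\times\R^n$, independent of $\cG_0$, such that every $\sW(h\one_{[0,t_1]})$ is an affine function of $\zeta$ with $\cG_0$-measurable coefficients. We then write $\cG$ for the $\sigma$-algebra generated by $\cG_0$ and the increments of $W$ after $t_1$, and we set
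\[
\theta=(\theta_1,\theta_2),\qquad\theta_i:=\frac{|\zeta^i|^2-n}{\sqrt{2n}} .
\]
\end{definition}

Note that $\zeta$ is independent of $\cG$. We construct slices as follows. Take $4n$ orthonormal elements of $\fH$ supported in $[0,t_1]$, and collect their Wiener integrals in $\chi^1,\chi^2\in\R^{2n}$. Let $\cF^\circ$ be generated by the Wiener integrals of all elements supported in $[0,t_1]$ and orthogonal to these. Given $\cF^\circ$-measurable orthogonal matrices $O_1,O_2$, put
\begin{equation}\label{EqSlice}
(\eta^i,\zeta^i):=O_i\chi^i\in\R^n\times\R^n,\qquad\cG_0:=\cF^\circ\vee\sigma(\eta^1,\eta^2).
\end{equation}
This is an $n$-slice by rotation invariance. By Gram--Schmidt, we can choose $O_i$ so that any $n$ prescribed linear forms in $\chi^i$ with $\cF^\circ$-measurable coefficients become $\cG_0$-measurable.

\begin{proposition}\label{PropCrit}
Let $\E[e^{c|F|^2}]<\infty$ for some $c>0$. Fix $\kappa\in(0,1]$, $\nu\ge1$, $c_0,C_0>0$, and $\theta_*\in[-1,1]^2$, and set
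\[
B^\pm:=\pm n^{-\kappa/2}\theta_*+[-n^{-\kappa},n^{-\kappa}]^2 .
\]
Suppose that for each large $n$ there are an $n$-slice, events $E_0\in\cG_0$, $E\in\cG$, $D\in\cF_{t_1}$ with $E\subseteq E_0$, a $\cG$-measurable unit vector $\mathbf e$, and a $\cG$-measurable real number $F_0$ such that
\begin{enumerate}
\item $\P[E_0]\ge c_0$ and $\P[D]\le n^{-10}$,
\item $\P[E\mid\cF_{t_1}]\ge\varepsilon_n:=\exp(-C_0(\log n)^\nu)$ on $E_0$, and
\item $\pm(\mathbf e\cdot F-F_0)\ge n^{-\kappa/8}$ on $(E\setminus D)\cap\{\theta\in B^\pm\}$, for both signs.
\end{enumerate}
Then $\min(\cE_N(F),\cS_N(F))\ge\exp(-C(\log\log N)^\nu)$ for all large $N$.
\end{proposition}

\begin{proof}
\emph{Step 1: A test function without low frequencies.} The characteristic function of $\theta_i$ has modulus $(1+2\lambda^2/n)^{-n/4}$, which decreases in $n$. By Fourier inversion and the central limit theorem, the densities $p_n$ of $\theta$ are uniformly Lipschitz for large $n$, and $p_n(0)\to1/(2\pi)$. Hence $\P[\theta\in B^\pm]=4n^{-2\kappa}(p_n(0)+O(n^{-\kappa/2}))$. The function
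\[
\omega_0:=\frac{\one_{B^+}}{\P[\theta\in B^+]}-\frac{\one_{B^-}}{\P[\theta\in B^-]}
\]
is therefore supported in a ball of radius $Cn^{-\kappa/2}$ around $0$, and it satisfies $\|\omega_0\|_\infty\le Cn^2$, $\|\omega_0\|_{L^1(\R^2)}\le C$, and $|\int_{\R^2}\omega_0|\le Cn^{-\kappa/2}$.

Let $s:=\lfloor n^{\kappa/16}\rfloor$. Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]^2$. Put $\varphi_s:=s^2\varphi(s\,\cdot)$ and $\omega:=\omega_0-\varphi_s*\omega_0$. Then $\widehat\omega$ is bounded by $C$ and vanishes on $[-s,s]^2$. Moreover,
\begin{equation}\label{EqLow}
\|\varphi_s*\omega_0\|_\infty\le Cn^{-\kappa/2}\big(\|\varphi_s\|_\infty+\|\nabla\varphi_s\|_\infty\big)\le Cs^3n^{-\kappa/2}\le Cn^{-5\kappa/16}.
\end{equation}
Since the increments after $t_1$ are independent of $\cF_{t_1}$, we have $\P[E\mid\cF_{t_1}]=\P[E\mid\cG_0]$. Thus the weight $w:=\varepsilon_n\one_E/\P[E\mid\cG_0]$ is $\cG$-measurable, with $0\le w\le1$ and $\E[w\mid\cF_{t_1}]=\varepsilon_n\one_{E_0}$. Define
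\[
G:=n^{-3}\,w\,\omega(\theta)\,\mathbf e .
\]

\emph{Step 2: $G$ satisfies \eqref{EqBlind} for large $n$.} Clearly $|G|\le1$. Given $h_1,\dots,h_s$, there are $\cG$-measurable orthogonal projections $P_1,P_2$ of rank $s$ such that all $\sW(h_j)$ are measurable with respect to $\mathcal H:=\cG\vee\sigma(P_1\zeta^1,P_2\zeta^2)$. Conditionally on $\mathcal H$, the variables $\sqrt{2n}\,\theta_1$ and $\sqrt{2n}\,\theta_2$ are independent shifted chi-square variables with $n-s\ge n/2$ degrees of freedom. By Parseval's identity,
\[
\big|\E[\omega(\theta)\mid\mathcal H]\big|\le C\int_{\R^2\setminus[-s,s]^2}\prod_{i=1}^2\Big(1+\frac{2\lambda_i^2}n\Big)^{-n/8}d\lambda\le C\Big(1+\frac{2s^2}n\Big)^{-n/16}\le Ce^{-s^2/16}\le e^{-s}.
\]
Since $w\mathbf e$ is $\mathcal H$-measurable, \eqref{EqBlind} follows.

\emph{Step 3: $G$ correlates with $F$.} By the tail assumption, we can choose $M=C(\log n)^{\nu/2}\ge2$ with $\E[|F|\one_{\{|F|>M\}}]\le\varepsilon_nn^{-10}$. Let $\bar F_0$ be the point of $[-M-1,M+1]$ closest to $F_0$. By (iii), on $E\cap\{\theta\in B^\pm\}$ we have
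\[
\pm(\mathbf e\cdot F-\bar F_0)\ge n^{-\kappa/8}-(2M+2)\one_D-3|F|\one_{\{|F|>M\}} .
\]
As $\theta$ is independent of $\cG$, we have $\E[w\bar F_0\omega_0(\theta)]=0$ and $\E[w\mid\theta]=\varepsilon_n\P[E_0]$. Also, $\E[w\one_D]\le\varepsilon_nn^{-10}$. Therefore
\[
\E[w\,\omega_0(\theta)\,\mathbf e\cdot F]\ge2c_0\varepsilon_nn^{-\kappa/8}-CM\varepsilon_nn^{-8}.
\]
By \eqref{EqLow} and $\E[w|F|]\le(M+1)\varepsilon_n$, replacing $\omega_0$ by $\omega$ changes the left-hand side by at most $CM\varepsilon_nn^{-5\kappa/16}$. Hence $\E[F\cdot G]\ge\varepsilon_nn^{-4}$ for large $n$.

Finally, take $n:=\lceil(\log N)^{32/\kappa}\rceil$. Then $s\ge(\log N)^2-1$, so that $N\kappa_0^s\le e^{-c(\log N)^2}$ is negligible compared with $\varepsilon_nn^{-4}$. Lemma~\ref{LemTest} gives the claim.
\end{proof}

For the next two subsections, fix $\psi\in C_c^\infty((0,1))$ with $\int_0^1\psi=0$ and $\|\psi'\|_{L^2}=1$. Given $t_0$ and $\delta>0$, define
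\begin{equation}\label{EqPsi}
\psi_j(t):=\delta^{1/2}\,\psi\Big(\frac{t-t_0}\delta-j+1\Big),\qquad j\ge1 .
\end{equation}
These functions have disjoint supports, the $\psi_j'$ are orthonormal, and $\|\psi_j\|_{L^2}=\delta\|\psi\|_{L^2}$.

\subsection{Proof of Theorem~\ref{ThmSHE}}\label{SecProofSHE}
We first show that the equation stores the quadratic forms $\theta_1,\theta_2$ in its state.

\begin{lemma}\label{LemStore}
In the setting of Theorem~\ref{ThmSHE}, there are $\kappa\in(0,1]$ and $\varsigma\in\{-1,1\}$ such that the following holds for all large $n$. There exist an $n$-slice at a time $t_1\le T/2$, a number $r_n\in[n^{-C},n^{-1}]$, events $E_0\in\cG_0$ and $D\in\cF_{t_1}$ with $\P[E_0]\ge c$ and $\P[D]\le n^{-10}$, and $\cG_0$-measurable functions $y,Y_1,Y_2\in C(\T^m)$ with these properties. On $E_0$, the three functions are bounded by $C$ and $\varsigma(Y_1+Y_2)\ge1$. On $E_0\setminus D$,
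\begin{equation}\label{EqStore}
\big\|v_{t_1}-y-r_n(\theta_1Y_1+\theta_2Y_2)\big\|_\infty\le r_nn^{-\kappa}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: A favorable state.} Since $\sigma$ is non-constant, there is $v_*\in\R$ with $g(v_*)\ne0$. Let $\varsigma$ be the sign of $g(v_*)$. For $t_0\le T/4$ and $\epsilon\in(0,1)$, the event
\[
\sup_{t\le t_0}\Big\|Z_t-\frac t{t_0}(v_*-v_0)\Big\|_{C^1}\le\epsilon
\]
has positive probability, because the Cameron--Martin space of $Z$ contains $t\mapsto t\varphi$ for each trigonometric polynomial $\varphi$. On this event, Lemma~\ref{LemPath}(ii) with $\bar v=v_0+Z$ and $R=\Delta v_0+\cM(\bar v)$ gives $\|v_{t_0}-v_*\|_\infty\le\epsilon+Ct_0$, with $C$ independent of $t_0$ and $\epsilon$. We fix $t_0$ and $\epsilon$ small. Then there is an event $A\in\cF_{t_0}$ of positive probability on which $\varsigma g(v_{t_0})\ge|g(v_*)|/2$ and $\|v_{t_0}\|_{C^{1+a}}\le C$.

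For $k\in\mathbb{Z}^m\setminus\{0\}$, let $\hat e_1:=e_k$, $\hat e_2:=e_{-k}$, and $Y_i:=\cM''(v_{t_0})(\hat e_i,\hat e_i)$, where
\[
\cM''(v)(h,h)=2g(v)|\nabla h|^2+2g'(v)\nabla v\cdot\nabla(h^2)+\big(g''(v)|\nabla v|^2+b''(v)\big)h^2 .
\]
Since $\hat e_1^2+\hat e_2^2=2$ and $|\nabla\hat e_1|^2+|\nabla\hat e_2|^2=2|k|^2$, we obtain
\[
Y_1+Y_2=4|k|^2g(v_{t_0})+2g''(v_{t_0})|\nabla v_{t_0}|^2+2b''(v_{t_0}).
\]
We fix $k$ so large that $\varsigma(Y_1+Y_2)\ge1$ on $A$.

\emph{Step 2: Removing $4n$ coordinates of the noise.} By \eqref{EqA}, we can fix a non-integer $\beta\in(m/2,2+a)$. Put
\[
\epsilon_1:=\frac\beta m-\frac12>0,\qquad\tau:=n^{-\epsilon_1/(\beta+1)},\qquad\delta:=\frac\tau{4n},\qquad t_1:=t_0+2\tau .
\]
For $j\le2n$, let $i(j):=1$ and $\chi_j:=\int_0^T\psi_j'\,dW^{(k)}$. For $2n<j\le4n$, let $i(j):=2$ and $\chi_j:=\int_0^T\psi_j'\,dW^{(-k)}$. The two halves form the vectors $\chi^1,\chi^2$ and determine $\cF^\circ\supseteq\cF_{t_0}$. Define
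\[
B_t:=\sqrt{\lambda_k}\sum_{j=1}^{4n}\chi_j\psi_j(t)\,\hat e_{i(j)},\qquad Z^\circ_t:=Z_t-\int_0^tS_{t-s}\dot B_s\,ds .
\]
Then $B$ vanishes outside $[t_0,t_0+\tau]$, and $Z^\circ|_{[0,t_1]}$ is $\cF^\circ$-measurable. Let $v^\circ$ solve \eqref{EqV} with $Z^\circ$ in place of $Z$, so that $v^\circ_{t_0}=v_{t_0}$.

The norm of $Z-Z^\circ$ in $C^{\epsilon_0}([0,t_1];C^{1+a})$ is at most $C\delta^{1/4}\max_j|\chi_j|$, which tends to $0$ in probability. Let $A_n\in\cF^\circ$ be the part of $A$ on which this norm of $Z^\circ$ is at most a large fixed constant. Then $\P[A_n]\ge\P[A]/2$ for large $n$. Since $\tau\to0$, Duhamel's formula on $[t_0,t_1]$ and a continuity argument show that, on $A_n$,
\begin{equation}\label{EqRef}
\|v^\circ_t\|_{C^{1+a}}\le C,\qquad\|v^\circ_t-v_{t_0}\|_{C^1}\le C\tau^{\epsilon_0},\qquad t\in[t_0,t_1].
\end{equation}
Let $U(t,s)$ be the evolution family of $\mathcal L_t:=\Delta+\cM'(v^\circ_t)$. On $A_n$, the first-order operator $\cM'(v^\circ_t)$ has coefficients bounded in $C^a$. Hence the usual parabolic smoothing estimates, obtained by iterating Duhamel's formula, hold there:
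\begin{equation}\label{EqSmooth}
\begin{aligned}
\|U(t,s)\varphi\|_{C^{\beta'}}&\le C_{\beta'}(t-s)^{-\beta'/2}\|\varphi\|_\infty,\qquad0\le\beta'<2+a,\\
\|U(t,s)\varphi-\varphi\|_\infty&\le C(t-s)^{\epsilon_0}\|\varphi\|_{C^a}.
\end{aligned}
\end{equation}

We write $\Xi_n\prec b_n$ if $\|\one_{A_n}\Xi_n\|_{L^p(\P)}\le C_{p,\epsilon}n^\epsilon b_n$ for all $p<\infty$ and $\epsilon>0$. For deterministic functions $\varphi_j$ and $\epsilon\in(0,1)$, the Marcinkiewicz--Zygmund inequality and Kolmogorov's criterion give
\begin{equation}\label{EqMZ}
\Big\|\,\Big\|\sum_j\chi_j\varphi_j\Big\|_\infty+\Big\|\sum_j(\chi_j^2-1)\varphi_j\Big\|_\infty\Big\|_{L^p(\P)}\le C_{p,\epsilon}\Big(\sum_j\|\varphi_j\|_{C^\epsilon}^2\Big)^{1/2}.
\end{equation}
We apply this conditionally on $\cF^\circ$.

\emph{Step 3: Second-order expansion.} On $[t_0,t_1]$, define $\bar v:=v^\circ+B+w^1+w^2$, where
\[
w^1_t:=\int_{t_0}^tU(t,s)\mathcal L_sB_s\,ds=:\sum_j\chi_j\varphi_j(t),\qquad w^2_t:=\frac12\int_{t_0}^tU(t,s)\cM''(v^\circ_s)(B_s,B_s)\,ds .
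\]
The $\varphi_j(t)$ are $\cF^\circ$-measurable. If $\psi_j$ is the $i$-th most recent bump at time $t$, then \eqref{EqSmooth} gives $\|\varphi_j(t)\|_{C^{1+\epsilon}}\le C_\epsilon\delta^{1-\epsilon/2}i^{-(1+\epsilon)/2}$. These bounds are square summable in $i$, so \eqref{EqMZ} yields $\|w^1_t\|_{C^1}\prec\delta$, uniformly in $t$. Directly from the definitions and \eqref{EqSmooth}, we also have $\|B_t\|_{C^1}\prec\delta^{1/2}$ and $\|w^2_t\|_{C^1}\prec\delta$.

The event $D_0:=\{\max_j|\chi_j|>\delta^{-1/4}\}$ has probability smaller than any power of $n$. On $A_n\setminus D_0$, we have $\sup_t\|\bar v_t-v^\circ_t\|_{C^1}\le C\delta^{1/4}\le1$. The function $\bar v$ satisfies the equation in Lemma~\ref{LemPath}(ii) with
\[
R=\cM(\bar v)-\cM(v^\circ)-\cM'(v^\circ)(\bar v-v^\circ)-\tfrac12\cM''(v^\circ)(B,B).
\]
With $w:=w^1+w^2$, Taylor's formula bounds $\|R\|_\infty$ by $C(\|B\|_{C^1}^3+\|B\|_{C^1}\|w\|_{C^1}+\|w\|_{C^1}^2)$ on this event. Hence
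\begin{equation}\label{EqErr1}
\one_{D_0^c}\|v_{t_1}-\bar v_{t_1}\|_\infty\prec\tau\delta^{3/2}.
\end{equation}

\emph{Step 4: The quadratic term.} Let $c_\psi:=\lambda_k\|\psi\|_{L^2}^2/2$ and $r_n:=c_\psi\delta^2\sqrt{2n}\asymp\tau^{1/2}\delta^{3/2}$. Since the $\psi_j$ have disjoint supports,
\[
w^2_{t_1}=c_\psi\delta^2\sum_j\chi_j^2\,\big(Y_{i(j)}+\Gamma_j\big),
\]
where $\Gamma_j$ is a weighted average of $U(t_1,s)\cM''(v^\circ_s)(\hat e_{i(j)},\hat e_{i(j)})-Y_{i(j)}$ over $s\le t_0+\tau$. By \eqref{EqRef} and \eqref{EqSmooth}, we have $\|\Gamma_j\|_\infty\le C\tau^{\epsilon_0}$ and $\|\Gamma_j\|_{C^{\epsilon_0}}\le C\tau^{-\epsilon_0/2}$. Interpolation gives $\|\Gamma_j\|_{C^{\epsilon_0/4}}\le C\tau^{\epsilon_0/2}$. Thus, by \eqref{EqMZ},
\begin{equation}\label{EqErr2}
\Big\|c_\psi\delta^2\sum_j(\chi_j^2-1)\Gamma_j\Big\|_\infty\prec r_n\tau^{\epsilon_0/2}.
\end{equation}

\emph{Step 5: The linear term.} By \eqref{EqSmooth}, $\|\varphi_j(t_1)\|_{C^\beta}\le C\delta^{3/2}\tau^{-\beta/2}$. Let $\Pi$ be a smooth Fourier cutoff at frequency $cn^{1/m}$, of rank at most $n$. Then $\|(1-\Pi)\varphi\|_{C^\epsilon}\le C_\epsilon n^{-(\beta-\epsilon)/m}\|\varphi\|_{C^\beta}$ for small $\epsilon$, and \eqref{EqMZ} gives
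\begin{equation}\label{EqErr3}
\|(1-\Pi)w^1_{t_1}\|_\infty\prec n^{1/2-\beta/m}\delta^{3/2}\tau^{-\beta/2}\asymp r_nn^{-\epsilon_1}\tau^{-(\beta+1)/2}=r_nn^{-\epsilon_1/2}.
\end{equation}
The remaining part $\Pi w^1_{t_1}$ depends on each $\chi^i$ through at most $n$ linear forms with $\cF^\circ$-measurable coefficients. We choose the slice \eqref{EqSlice} so that it is $\cG_0$-measurable.

Now $|\chi^i|^2=|\eta^i|^2+n+\sqrt{2n}\,\theta_i$. Define the $\cG_0$-measurable function
\[
y:=v^\circ_{t_1}+\Pi w^1_{t_1}+c_\psi\delta^2\Big(\sum_{i=1}^2(|\eta^i|^2+n)Y_i+\sum_j\Gamma_j\Big).
\]
By \eqref{EqErr1}--\eqref{EqErr3}, the left-hand side of \eqref{EqStore}, multiplied by $\one_{D_0^c}$, is $\prec r_nn^{-2\kappa}$ for some $\kappa\in(0,1]$. Let $D$ be the part of $A_n$ on which \eqref{EqStore} fails. By Markov's inequality, $\P[D]\le n^{-10}$ for large $n$. Finally, set $E_0:=A_n\cap\{\|y-v_{t_0}\|_\infty\le1\}$. Since $v_{t_1}\to v_{t_0}$ and $r_n\to0$, we have $\P[A_n\setminus E_0]\to0$.
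\end{proof}

The next lemma shows that a non-constant $\sigma$ amplifies small displacements.

\begin{lemma}\label{LemAmp}
In the setting of Theorem~\ref{ThmSHE}, fix $K>0$. Let $\rho>0$ be small, $L:=\log(1/\rho)$, and $T'\in[T/2,T]$. Let $u,u'$ solve \eqref{SHE} with smooth initial values satisfying $\|u_0\|_\infty\le K$ and $u'_0\ge u_0+\rho$. Then
\[
\P\Big[\int(u'_{T'}-u_{T'})\ge cL^{-2}\Big]\ge\exp(-CL^{\gamma+2}).
\]
The constants and the threshold for $\rho$ depend on the initial values only through $K$, and not on $T'$.
\end{lemma}

\begin{proof}
By comparison, we may assume that $u_0'=u_0+\rho$. Then $w:=u'-u$ is strictly positive. The function $\ell:=\log\sigma$ is bounded and non-constant, so it is not concave. Hence $\ell''\ge c$ on some interval $[u_*-\epsilon,u_*+\epsilon]$. For an integer $j\asymp\sqrt L$ to be chosen, define
\[
\bar u(x):=u_*+\epsilon\sin(jx_1),\qquad z:=u-\bar u,\qquad h:=-j^4Pz,
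\]
where $P$ is the projection onto the modes $|l|\le K_1j^2$. Let $\vartheta:=\min(T/2,\vartheta_1,\vartheta_2)$, where
\[
\vartheta_1:=\inf\Big\{t:\int_0^t\big(\|\nabla z_s\|^2+j^4\|z_s\|^2\big)ds\ge K_2\Big\},\qquad\vartheta_2:=\inf\Big\{t:\int w_t\ge j^{-4}\Big\}.
\]
The constants $K_1,K_2$ are fixed in Step~1. By construction, $\int_0^\vartheta\|Q^{-1/2}h_t\|^2dt\le Cj^{2\gamma+4}$. By Girsanov's theorem, there is a measure $\widetilde\P$ under which $\widetilde W_t:=W_t-\int_0^{t\wedge\vartheta}h_s\,ds$ is a $Q$-Brownian motion, and
\begin{equation}\label{EqCost}
\E\big[(d\widetilde\P/d\P)^2\big]\le\exp(Cj^{2\gamma+4}).
\end{equation}

\emph{Step 1: The feedback keeps $u$ close to $\bar u$.} Up to time $\vartheta$, the drift of $\|z\|^2$ under $\widetilde\P$ is
\[
-2\|\nabla z\|^2+2\langle z,\Delta\bar u+f(u)\rangle-2j^4\langle z,\sigma(u)Pz\rangle+q\|\sigma(u)\|^2 .
\]
Here, $\|\Delta\bar u+f(u)\|\le Cj^2$ and $\langle z,\sigma(u)Pz\rangle\ge\sigma_0\|z\|^2-\|\sigma\|_\infty\|z\|\,\|\nabla z\|/(K_1j^2)$. For large $K_1$, Young's inequality bounds the drift by $-\|\nabla z\|^2-\sigma_0j^4\|z\|^2+C$. Hence
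\[
\widetilde\E\int_0^\vartheta\big(\|\nabla z_t\|^2+j^4\|z_t\|^2\big)dt\le C_1,
\]
with $C_1$ independent of $j$ and $K_2$. We take $K_2:=8C_1$, so that $\widetilde\P[\vartheta=\vartheta_1]\le1/8$.

\emph{Step 2: Steep gradients make $w$ grow.} We have $dw=(\Delta w+\bar fw)\,dt+\bar\sigma w\,dW$, with the bounded difference quotients $\bar f:=(f(u')-f(u))/w$ and $\bar\sigma:=(\sigma(u')-\sigma(u))/w$. Consider
\[
\Theta_t:=\int\big(\log w_t-\ell(u_t)\big).
\]
It\^o's formula and integration by parts give, up to time $\vartheta$,
\begin{equation}\label{EqTheta}
d\Theta=\Big(\int\frac{|\nabla w|^2}{w^2}+\int\ell''(u)|\nabla u|^2+O(1)\Big)dt+\big\langle\bar\sigma-\sigma'(u),\,h\,dt+d\widetilde W\big\rangle .
\end{equation}
The first integral is non-negative. For the second, comparison with $\int\ell''(\bar u)|\nabla\bar u|^2\ge c_1j^2$ yields
\[
\int\ell''(u)|\nabla u|^2\ge c_1j^2-Cj^2\|z\|-Cj\|\nabla z\|-C\|\nabla z\|^2 .
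\]
Since $\vartheta\le\vartheta_1$, its integral over $[0,\vartheta]$ is at least $c_1j^2\vartheta-Cj$. Moreover, $|\bar\sigma-\sigma'(u)|\le C\min(1,w)\le C\sqrt w$, so that $\|\bar\sigma-\sigma'(u)\|\le Cj^{-2}$ before $\vartheta_2$. As $\int_0^\vartheta\|h_t\|\,dt\le Cj^2$, the term with $h$ in \eqref{EqTheta} contributes $O(1)$. Finally, $\Theta_0\ge-L-C$, and $\Theta_\vartheta\le C$ by Jensen's inequality. Taking expectations, we find
\[
c_1j^2\,\widetilde\E[\vartheta]\le L+Cj .
\]
We choose $j:=\lceil K_3\sqrt L\rceil$ with $K_3$ so large that $\widetilde\E[\vartheta]\le T/16$. Then $\widetilde\P[\vartheta=T/2]\le1/8$, and therefore $\widetilde\P[\vartheta=\vartheta_2]\ge3/4$.

\emph{Step 3: The gap persists.} We have $\langle Q\varphi,\varphi\rangle\le q\|\varphi\|_{L^1}^2$. Thus, after $\vartheta$, the process $\log\int w_t$ has bounded drift and bounded rate of quadratic variation. It follows that $\int w_{T'}\ge c\int w_\vartheta$ with $\widetilde\P$-probability at least $3/4$. Hence the event $\{\int w_{T'}\ge cj^{-4}\}$ has $\widetilde\P$-probability at least $1/2$. By Cauchy--Schwarz and \eqref{EqCost}, its $\P$-probability is at least $\frac14\exp(-Cj^{2\gamma+4})$.
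\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSHE}]
The variable $F=\int u_T$ is the sum of a bounded term and a martingale with bounded quadratic variation, so it has Gaussian tails. We verify the hypotheses of Proposition~\ref{PropCrit} with the objects of Lemma~\ref{LemStore}, $\theta_*:=\varsigma(1,1)$, and $\nu:=\gamma+2$. Condition (i) is part of that lemma.

Let $\rho:=r_nn^{-\kappa/2}/4$, so that $\log(1/\rho)\asymp\log n$. In a fixed enumeration of the trigonometric polynomials with rational coefficients, let $\tilde y$ be the first one with $\|\tilde y-y\|_\infty\le\rho$. Let $u^\pm$ solve \eqref{SHE} on $[t_1,T]$ with initial values $\Lambda^{-1}(\tilde y\pm\rho)$. These solutions are $\cG$-measurable, and their initial values differ by at least $2\sigma_0\rho$. Put
\[
E:=E_0\cap\Big\{\int(u^+_T-u^-_T)\ge2n^{-\kappa/8}\Big\},\qquad\mathbf e:=1,\qquad F_0:=\frac12\int(u^+_T+u^-_T).
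\]
Lemma~\ref{LemAmp}, applied conditionally on $\cF_{t_1}$, gives condition (ii) for large $n$.

On $(E\setminus D)\cap\{\theta\in B^\pm\}$, estimate \eqref{EqStore} gives
\[
\pm(v_{t_1}-y)\ge r_n\big(n^{-\kappa/2}-Cn^{-\kappa}\big)\ge2\rho,
\]
and hence $\pm(v_{t_1}-\tilde y)\ge\rho$. By comparison, $\pm(u_T-u^\pm_T)\ge0$ there. This is condition (iii), so the claim for $\int u_T$ follows. The claim for $u_T$ follows because $\varphi\mapsto\int\varphi$ is a linear contraction on $H$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmSDE}}\label{SecProofSDE}
For $h\in L^\infty([0,1];\R^d)$, let $\Phi^h_t$ be the flow of $\dot x=\sigma(x)h_t$. We write $\sigma^+:=\sigma^\top(\sigma\sigma^\top)^{-1}$ and $[\sigma_i,\sigma_j]:=D\sigma_j\,\sigma_i-D\sigma_i\,\sigma_j$.

\emph{Step 1: An unstable loop.} By Liouville's formula,
\[
\log\det D\Phi^h_1(x)=\int_0^1\sum_ih_t^i\,\dv\sigma_i(\Phi^h_t(x))\,dt .
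\]
Suppose that this integral vanishes along every closed controlled trajectory. Then its value $V(x)$ along a trajectory from $0$ to $x$ depends only on $x$. Using straight segments, with control $\sigma^+\dot x$, we see that $V$ is smooth. Prolonging a trajectory along $\sigma_i$ gives $\sigma_i\cdot\nabla V=\dv\sigma_i$. Thus $\dv(e^{-V}\sigma_i)=0$ for all $i$, contrary to the hypothesis.

Hence, after reversing time if necessary, there is a closed trajectory $x_t=\Phi^h_t(x_0)$ such that $P:=D\Phi^h_1(x_0)$ has determinant larger than $1$. Its spectral radius $\mu$ therefore exceeds $1$. Let $\pi_0$ be a complex left eigenvector of $P$ for an eigenvalue of modulus $\mu$, and set $\pi_t:=\pi_0D\Phi^h_t(x_0)^{-1}$. Then
\[
\frac d{dt}\,\pi_t\sigma_j(x_t)=\sum_ih^i_t\,\pi_t[\sigma_i,\sigma_j](x_t).
\]
If all $\pi_t[\sigma_i,\sigma_j](x_t)$ vanished, then $\pi_1\sigma(x_0)=\pi_0\sigma(x_0)$. By ellipticity, $\pi_1=\pi_0$, which contradicts $\mu>1$. Starting the loop at $x_t$ instead of $x_0$ replaces $P$ by a conjugate matrix with left eigenvector $\pi_t$. After doing so and relabeling the noises, we may assume that $Y_*:=[\sigma_1,\sigma_2](x_0)$ satisfies $\pi_0Y_*\ne0$.

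Split $\R^m=E^u\oplus E^s$ into the spectral subspaces of $P$ for the eigenvalues of modulus $\mu$ and of smaller modulus. Since $\pi_0$ vanishes on $E^s$, we have $Y_*^u\ne0$. Fix a small $\epsilon\le1/100$. By the Jordan form, there are norms on the two subspaces with
\[
\mu^{1-\epsilon/2}|z|\le|Pz|\le\mu^{1+\epsilon/2}|z|\ \text{ on }E^u,\qquad|Pz|\le\mu^{1-2\epsilon}|z|\ \text{ on }E^s,\qquad|Y_*^s|<|Y_*^u| .
\]
In Steps 1--3, we use the norm $|z|:=\max(|z^u|,|z^s|)$ and the cone $\mathcal C:=\{|z^s|\le|z^u|\}$. Then $P$ has a convex open neighborhood $\mathcal P$ such that every $P'\in\mathcal P$ satisfies
\begin{equation}\label{EqCone}
|P'|\le\mu^{1+\epsilon},\qquad P'\mathcal C\subseteq\mathcal C,\qquad|P'z|\ge\mu^{1-\epsilon}|z|\ \text{ for }z\in\mathcal C .
\end{equation}

\emph{Step 2: The noise follows the loop $k$ times.} For $x$ near $x_0$, the path $\tilde x_t:=x_t+(1-t)(x-x_0)$ is generated by the control $h^x:=h+\sigma^+(\tilde x)(\dot{\tilde x}-\sigma(\tilde x)h)$. Thus $\Phi^{h^x}_1(x)=x_0$ and $\|h^x-h\|_\infty\le C|x-x_0|$. Let $U_1,U_2$ be the closed balls around $x_0$ with radii $\delta_0$ and $2\delta_0$. For small $\delta_0$, the matrices $D\Phi^{h^x}_1(z)$ with $x\in U_1$ and $z\in U_2$ lie in a compact subset of $\mathcal P$, and $[\sigma_1,\sigma_2]$ maps $U_1$ into $\mathcal C\setminus\{0\}$.

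Let $\phi$ be the stochastic flow of \eqref{SDE} over a time interval of length $\varepsilon^2$ (see \cite{Kun}). We claim that, for small $\varepsilon$ and all $x\in U_1$,
\begin{equation}\label{EqOneStep}
\P\big[\phi(x)\in U_1\text{ and }D\phi(z)\in\mathcal P\text{ for all }z\in U_2\big]\ge e^{-C/\varepsilon^2}.
\end{equation}
Indeed, rescale time to $[0,1]$ and shift the rescaled Brownian motion by $\varepsilon^{-1}\int_0^\cdot h^x$. The equation becomes
\[
dX=\sigma(X)h^x\,dt+\varepsilon^2f(X)\,dt+\varepsilon\sigma(X)\,dW .
\]
By the Burkholder--Davis--Gundy and Gr\"onwall inequalities, its time-one flow differs from $\Phi^{h^x}_1$ by $O(\varepsilon)$ in $L^p(\Omega;W^{2,p}(U_2))$, uniformly in $x$. For $p>m$, the same then holds in $L^p(\Omega;C^1(U_2))$. So the event in \eqref{EqOneStep} has probability at least $1/2$ after the shift. The Cameron--Martin formula and Cauchy--Schwarz give \eqref{EqOneStep}.

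Now let $\phi$ be the flow over an interval of length in $[T/4,T]$, let $y\in U_1$, and let $\rho>0$ be small. Put $K:=1+\sup|[\sigma_1,\sigma_2]|$, and let $k\asymp\log(1/\rho)$ be the largest integer with $K\rho\mu^{(1+\epsilon)k}\le\delta_0$. Divide the interval into $k$ equal parts. Let $E(y)$ be the event that, in each part, the event in \eqref{EqOneStep} occurs with $x$ equal to the current point of the orbit of $y$. By independence of the increments,
\begin{equation}\label{EqProb}
\P[E(y)]\ge e^{-Ck^2}.
\end{equation}
On $E(y)$, we use the mean value formula, the convexity of $\mathcal P$, and \eqref{EqCone}. By induction, all orbits starting within $K\rho$ of $y$ lie in $U_2$ at the division times, and their differences are multiplied by matrices in $\mathcal P$. Hence, for $z,z'$ within $K\rho$ of $y$ and $Y\in[\sigma_1,\sigma_2](U_1)$,
\begin{equation}\label{EqTwoSided}
|\phi(z)-\phi(z')|\le\frac C\rho|z-z'|,\qquad|\phi(y+\rho Y)-\phi(y-\rho Y)|\ge c\rho\mu^{(1-\epsilon)k}\ge c\rho^{2\epsilon}.
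\end{equation}

\emph{Step 3: The L\'evy area stores a quadratic form.} Let $t_0:=T/2$, $\tau:=n^{-4}$, $t_1:=t_0+\tau$, and $\delta:=\tau/(2n)$. Put $I_{ij}:=\int_{t_0}^{t_1}(W^{(i)}_t-W^{(i)}_{t_0})\,dW^{(j)}_t$. For $i\ne j$, the sum $I_{ij}+I_{ji}$ is a product of increments. Hence the Milstein expansion \cite[Chapter~5]{KP} reads
\[
X_{t_1}=y'+\sum_{i<j}[\sigma_i,\sigma_j](X_{t_0})\,I_{ij}+R,\qquad\|R\|_{L^p(\P)}\le C_p\tau^{3/2}=C_pn^{-6},
\]
where $y'$ is a function of $X_{t_0}$ and $W_{t_1}-W_{t_0}$.

With the functions \eqref{EqPsi} for $j\le2n$, define
\[
\chi^1_j:=\int_0^T\psi_j'\,dW^{(1)},\qquad\chi^2_j:=\|\psi_j\|_{L^2}^{-1}\int_0^T\psi_j\,dW^{(2)} .
\]
All integrands have mean zero, so $y'$ is $\cF^\circ$-measurable. On $[0,t_1]$, we have $W=W^\circ+B$, where $W^\circ$ is $\cF^\circ$-measurable, $B^{(1)}=\sum_j\chi^1_j\psi_j$, $\dot B^{(2)}=\sum_j\chi^2_j\psi_j/\|\psi_j\|_{L^2}$, and the other components of $B$ vanish. Insert this into the $I_{ij}$ with $i<j$. We obtain $\cF^\circ$-measurable terms, at most $2d$ linear forms in $\chi^1$ or $\chi^2$, and the single quadratic term
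\[
\int_{t_0}^{t_1}B^{(1)}\,dB^{(2)}=\delta\|\psi\|_{L^2}\,\chi^1\cdot\chi^2
\]
in $I_{12}$. Choose $O_1=O_2$ in \eqref{EqSlice} so that all these linear forms are $\cG_0$-measurable. Then $\chi^1\cdot\chi^2=\eta^1\cdot\eta^2+\zeta^1\cdot\zeta^2$. Replacing $(\zeta^1,\zeta^2)$ by $(\zeta^1+\zeta^2,\zeta^1-\zeta^2)/\sqrt2$ gives another slice, in which the last product equals $\sqrt{n/2}\,(\theta_1-\theta_2)$. Consequently,
\[
X_{t_1}=y+r_n(\theta_1-\theta_2)Y+R,\qquad Y:=[\sigma_1,\sigma_2](X_{t_0}),\qquad r_n\asymp n^{-9/2},
\]
with $\cG_0$-measurable $y$ and $Y$. The event $D:=\{|R|>r_n/n\}$ has probability at most $n^{-10}$ for large $n$. Moreover, $E_0:=\{|X_{t_0}-x_0|\le\delta_0/2,\ y\in U_1\}$ has probability at least $c$. This holds because $X_{t_0}$ has full support by ellipticity and $y\to X_{t_0}$ in probability.

\emph{Step 4: Conclusion.} The variable $F=X_T$ has Gaussian tails. We apply Proposition~\ref{PropCrit} with $\kappa=1$, $\nu=2$, and $\theta_*=(\frac12,-\frac12)$. Let $\rho:=r_nn^{-1/2}\asymp n^{-5}$, let $\phi$ be the flow over $[t_1,T]$, and set $E:=E_0\cap E(y)$. Condition (i) holds by Step~3 and condition (ii) by \eqref{EqProb}.

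On $E$, let $\mathbf e$ be the Euclidean unit vector in the direction of $\phi(y+\rho Y)-\phi(y-\rho Y)$, and let $F_0:=\frac12\mathbf e\cdot(\phi(y+\rho Y)+\phi(y-\rho Y))$. Off $E$, we take them constant. On $(E\setminus D)\cap\{\theta\in B^\pm\}$, we have $|X_{t_1}-(y\pm\rho Y)|\le C\rho n^{-1/2}$. Since $X_T=\phi(X_{t_1})$, the bounds \eqref{EqTwoSided} give
\[
\pm(\mathbf e\cdot X_T-F_0)\ge cn^{-10\epsilon}-Cn^{-1/2}\ge n^{-1/8}
\]
for large $n$. This is condition (iii). \qed

\subsection{Proof of Theorem~\ref{ThmUpper}}\label{SecProofUpper}
We treat \eqref{SHE}. For \eqref{SDE}, replace $S_t$ by the identity and omit the space variable. In this subsection, $D$ denotes the Malliavin derivative.

\emph{Step 1: We show that $\E\|D^ku_T\|^2\le e^{Ck^2}$ for all $k\ge1$.} Fix $k$. For $1\le j\le k$, set
\[
a_j(t):=\sup_{s\le t}\ \sup_{x\in\T^m}\|D^ju_s(x)\|_{L^{2k/j}(\Omega;\fH^{\otimes j})}.
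\]
The estimates below hold uniformly for the Picard iterates, which justifies the differentiation (see \cite[Lemma~1.5.3 and Section~2.2]{Nua}). We prove by induction on $j$ that $a_j(T)\le R^{2j-1}$, where $R:=e^{C_*k}$ with a large constant $C_*$.

Assume this for all orders below $j$. There are at most $i^j/i!\le e^{ik}/i!$ partitions of $\{1,\dots,j\}$ into $i$ blocks. We apply Fa\`a di Bruno's formula, analyticity, and H\"older's inequality with exponent $2k/j'$ for a block of size $j'$. The partitions into $i\ge2$ blocks then contribute at most $C(Ce^k)^iR^{2j-i}$ to the $L^{2k/j}$-norm of $D^j\sigma(u_s(x))$. If $R\ge2Ce^k$, summation over $i$ gives
\[
\|D^j\sigma(u_s(x))\|_{L^{2k/j}}\le Ca_j(s)+Ce^{2k}R^{2j-2},\qquad\|D^{j-1}\sigma(u_s(x))\|_{L^{2k/j}}\le CR^{2j-2},
\]
and the same holds for $f$.

Differentiating the mild formulation $j$ times produces the convolutions of $D^jf(u)$ and $D^j\sigma(u)$, together with $j$ terms involving $D^{j-1}\sigma(u)$. For Hilbert space-valued functions $\Xi$, Jensen's inequality gives $\sum_l\lambda_l\|S_t(\Xi e_l)(x)\|^2\le q\,S_t(\|\Xi\|^2)(x)$. Moreover, the Burkholder--Davis--Gundy constant in $L^p$ is at most $C\sqrt p$. Hence
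\[
a_j(t)^2\le Ck^2e^{4k}R^{4j-4}+Ck\int_0^ta_j(s)^2\,ds .
\]
By Gr\"onwall's inequality, $a_j(T)\le e^{Ck}R^{2j-2}$ with $C$ independent of $C_*$. This closes the induction if $C_*\ge C$, and the case $j=k$ is the claim.

\emph{Step 2: Truncation of the order.} On the chaos of order $n$, the operator $D^k$ multiplies squared norms by $n(n-1)\cdots(n-k+1)$. Thus, for $K\ge2k$,
\[
\E\|u_T-\Pi_{\le K}u_T\|^2\le(K/2)^{-k}e^{Ck^2}.
\]
The choice $k=\lfloor c\log K\rfloor$ gives the first assertion.

\emph{Step 3: Truncation of the variables.} Let $J$ be a power of $2$, let $\delta:=T/J$, and let $W^J$ be the part of $W$ with modes $|l|\le J$. Consider the exponential Euler scheme
\[
\hat u_{i+1}=S_\delta\big(\hat u_i+\delta f(\hat u_i)+\sigma(\hat u_i)(W^J_{(i+1)\delta}-W^J_{i\delta})\big),\qquad\hat u_0=u_0 .
\]
For $r\le\delta$, the operator norm of $S_{t+r}-S_t$ on $H$ is at most $\min(1,\delta/t)$, whose square has time integral at most $2\delta$. As $f,\sigma$ are bounded, It\^o's isometry gives $\E\|u_{t+r}-u_t\|^2\le C\delta$. The same bound, the estimate $\sum_{|l|>J}\lambda_l\le CJ^{m-\gamma}$, and the discrete Gr\"onwall inequality give $\E\|u_T-\hat u_J\|^2\le C(J^{-1}+J^{m-\gamma})$.

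The variable $\hat u_J$ depends on at most $CJ^{m+1}$ Haar--Fourier coordinates, and the conditional expectation given these coordinates commutes with $\Pi_{\le K}$. Keeping the Wick polynomials of degree at most $K$ in these coordinates therefore yields
\begin{equation}\label{EqTrunc}
\cE_N(u_T)\le\E\big[\|u_T-\Pi_{\le K}u_T\|^2\big]^{1/2}+CJ^{-c}\qquad\text{whenever }N\ge(CJ^{m+1})^K .
\end{equation}
Taking $J:=2^K$ and $K:=\lfloor c\sqrt{\log N}\rfloor$ proves the second assertion. \qed

\subsection{Proof of Theorem~\ref{ThmAdd}}
Let $(h_j)$ consist of the products of Haar functions in time, of level $p\ge0$, and periodized Meyer wavelets $\varphi_{r,i}$ in space, of level $r\ge0$. There are at most $C2^{p+rm}$ products with given levels. We have $\|\sum_i|\varphi_{r,i}|\|_\infty\le C2^{rm/2}$, and the non-constant wavelets of level $r$ have spectrum in $|l|\asymp2^r$ (see \cite[Chapter~3]{Mey}). On functions with such spectrum, $Q^{1/2}$ has norm at most $C2^{-r\gamma/2}$ with respect to $\|\cdot\|_\infty$. Hence, as in \cite{BCM},
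\[
\Big\|\sum_i|Q^{1/2}\varphi_{r,i}|\Big\|_\infty\le C2^{-r(\gamma-m)/2}.
\]
Fix $0<c_*<\min(\frac14,\frac{\gamma-m}2)$ and put $\rho_j:=\epsilon2^{c_*(p+r)}$. Adding $\rho_jz_j$ to finitely many coordinates $\sW(h_j)$, with complex $|z_j|\le1$, adds the path $\Gamma_t:=\sum_j\rho_jz_jQ^{1/2}\int_0^th_j(s)\,ds$ to $W$. The primitives of the Haar functions of one level $p$ have disjoint supports and $C^{1/4}$-norm at most $C2^{-p/4}$. Thus $\Gamma$ has norm at most $C\epsilon$ in $C^{1/4}([0,T];C(\T^m))$. Consequently,
\[
\int_0^tS_{t-s}\,d\Gamma_s=S_t\Gamma_t+\int_0^t\Delta S_{t-s}(\Gamma_s-\Gamma_t)\,ds
\]
is bounded by $C\epsilon$ in the supremum norm.

The resulting change $w$ of the solution satisfies
\[
w_t=\sigma\int_0^tS_{t-s}\,d\Gamma_s+\int_0^tS_{t-s}\big(f(u_s+w_s)-f(u_s)\big)ds .
\]
The function $f$ extends holomorphically, with bounded derivative, to a strip of half-width $2\epsilon_*>0$. For a small deterministic $\epsilon$, the Picard iterates of this equation are bounded by $\epsilon_*$ and converge uniformly. So $z\mapsto w_T$ is holomorphic on the unit polydisc and bounded by $\epsilon_*$ in the complexification of $H$. Parseval's identity on the polytorus gives
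\[
\sum_{A\ne\emptyset}\|\partial_Au_T\|^2\prod_{j\in A}\rho_j^2\le\epsilon_*^2,
\]
where $A$ runs through the finite index sets and $\partial_A$ is the mixed first derivative in the coordinates $\sW(h_j)$, $j\in A$.

For the propagators $x_\alpha=\E[u_T\xi_\alpha]$, we have $\E\|\partial_Au_T\|^2=\sum_\alpha\|x_\alpha\|^2\prod_{j\in A}\alpha_j$. Hence
\[
\sum_\alpha b_\alpha\|x_\alpha\|^2<\infty,\qquad b_\alpha:=\prod_j(1+\rho_j^2\alpha_j).
\]
For large $s>1$, we have $\sum_j\rho_j^{-2s}<\infty$, and so $\sum_\alpha b_\alpha^{-s}\le\prod_j(1+C\rho_j^{-2s})<\infty$. Let $\mathcal I$ consist of $N$ indices with the smallest weights $b_\alpha$. Then $b_\alpha\ge cN^{1/s}$ outside $\mathcal I$, whence $\sum_{\alpha\notin\mathcal I}\|x_\alpha\|^2\le CN^{-1/s}$. \qed

\subsection{Proof of Corollary~\ref{CorMain}}\label{SecProofCor}
Conditioning on the network parameters shows that a sum with $N$ networks has error at least $\cE_N$. Conversely, deterministic networks with a continuous non-polynomial activation are dense in $L^2([0,2\pi]^m)$ by \cite{LLPS}, so every error larger than $\cE_N$ is attained with $N$ networks. Hence (i) and (ii) follow by solving the bounds of Theorems~\ref{ThmSHE}, \ref{ThmSDE}, \ref{ThmUpper}, and~\ref{ThmAdd} for $N$.

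For (iii), use \eqref{EqTrunc} with $J=2^K$ and $N=\lceil e^{CK^2}\rceil$. Its left-hand side is at least $e^{-C(\log K)^\nu}$, while the term $CJ^{-c}$ is exponentially small in $K$. \qed

\end{document}
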